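# The Euclidean Embedding Dimension of the Dynamic Time Warping Quotient Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying time series at dynamic time warping (dtw) distance zero gives a quotient space whose points are represented by condensed forms. Condensation is discontinuous. We ask how many continuous real-valued features are needed to describe a point of this space. For time series of length $n$ with elements in $\mathbb R^d$, the answer is exactly $nd+\lfloor (n-1)/2\rfloor$. For real-valued time series this is $\lceil 3n/2\rceil-1$, although the quotient has dimension $n$. The same number is the least Euclidean dimension into which the dtw-distance, or its semi-metric, embeds with finite distortion. Every continuous warping-invariant map with fewer features confuses two time series with elements in the unit ball whose distance is at least an absolute constant.

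## 1 Introduction

The dtw-distance [16] compares time series after replicating some of their elements. Jain [10, 11] showed that having dtw-distance zero is an equivalence relation. Each class contains a unique *condensed form* without consecutive replicates, and the dtw-distance of condensed forms is a semi-metric on the quotient space.

Many data mining methods require vectors of fixed dimension. To apply them in the quotient space, one needs features that are constant on classes, distinguish different classes, and depend continuously on the data. Condensed forms lack the last property, because arbitrarily small noise destroys replicates. This raises the question of how many features are needed to have all three.

The closest earlier work is by Diehl, Ebrahimi-Fard, and Tapia [6], who describe polynomial warping-invariant features by iterated sums. Generic projection, as in Dym and Gortler [7], reduces such a family to $2nd+1$ features. For a lower bound, note that monotone real-valued time series modulo replicates are finite subsets of the line. A theorem of Borsuk and Ulam [4] on these subsets therefore excludes $n$ features for $d=1$ and $n\ge4$. Kovalev [13] studied bi-Lipschitz embeddings of the same subsets, and Wagstaff et al. [17] proved dimension bounds for permutation-invariant models. To our knowledge, the optimal number of warping-invariant features has not been studied. Our contributions are as follows.

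*1. We show that $nd+\lfloor (n-1)/2\rfloor$ continuous features are necessary.*

With fewer features, two time series collide whose distance is bounded below independently of $n$ and $d$.

*2. We show that this number is sufficient.*

The features can be chosen piecewise linear. Thus, warping-invariance costs one extra coordinate for every two time points, regardless of the number of channels.

*3. We determine the least dimension for Euclidean embeddings of finite distortion.*

It is the same number, for both the dtw-distance and its semi-metric.

*4. We give $nd+n-1$ explicit polynomial features.*

The optimal features come from an existence proof. The explicit ones have about twice the optimal overhead and take $O(n^2d)$ arithmetic operations to evaluate.

Section 2 states the results and explains the approach. Section 3 illustrates why extra features are needed. Section 4 contains the proofs, and Section 5 concludes.

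## 2 Results

### 2.1 The DTW-Distance and its Quotient

Fix $d\ge1$ and write $[n]=\{1,\dots,n\}$. A *time series* of length $|x|=n\ge1$ is a sequence $x=(x_1,\dots,x_n)$ of elements of $\mathbb R^d$. These sequences form the vector space $\mathcal T_n=(\mathbb R^d)^n$.

A *warping function* is a non-decreasing surjection $\phi:[N]\to[n]$. It defines the *expansion* $(x_{\phi(1)},\dots,x_{\phi(N)})$ of $x$. A time series is *irreducible* if consecutive elements differ. Every $x$ is an expansion of a unique irreducible time series $x^*$, its *condensed form* [10].

A *warping path* for $x$ and $y$ leads from $(1,1)$ to $(|x|,|y|)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. With $\|\cdot\|$ denoting the Euclidean norm, the dtw-distance is
$$
\delta(x,y)=\min_p\Big(\sum_{(i,j)\in p}\|x_i-y_j\|^2\Big)^{1/2},
$$
where $p$ ranges over all warping paths. We write $x\sim y$ if $x^*=y^*$, which is equivalent to $\delta(x,y)=0$. The semi-metric of [10], regarded as a function of time series, is
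$$
\delta^\sim(x,y)=\delta(x^*,y^*).
$$
The classes that meet $\mathcal T_n$ are those whose condensed form has length at most $n$.

### 2.2 Complete Feature Maps

A map $f:\mathcal T_n\to\mathbb R^m$ is *warping-invariant* if $x\sim y$ implies $f(x)=f(y)$. It is *complete* if
$$
f(x)=f(y)\iff x\sim y .
$$
The *embedding dimension* $m(n,d)$ is the least $m$ for which a continuous complete map exists.

**Example 1.** Pad $x^*$ to length $n$ by replicating its last element. This defines a complete map with $nd$ features, but it is discontinuous for $n\ge3$. For instance, it fixes $(0,\varepsilon,1)$ for all $0<\varepsilon<1$ and sends $(0,0,1)$ to $(0,1,1)$. ∎

### 2.3 Approach and Results

The main result determines the embedding dimension.

**Theorem 15.** *For all $n,d\ge1$, we have $m(n,d)=nd+\lfloor (n-1)/2\rfloor$.*

For the lower bound, we construct a sphere of time series. Antipodal points are far apart, and at least one of them has a condensed form of length at most $n$. The Borsuk–Ulam theorem then forces a collision.

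**Theorem 7.** *Let $f:\mathcal T_n\to\mathbb R^m$ be continuous and warping-invariant, with $m<nd+\lfloor (n-1)/2\rfloor$. Then there are $x,y\in\mathcal T_n$ with elements of norm at most one such that $f(x)=f(y)$ and $\delta^\sim(x,y)\ge1/36$.*

For the upper bound, we first connect the members of each class. To pass from $(a,a,b)$ to $(a,b,b)$, we move the middle element from $a$ to $b$. An extra coordinate marks it as being in transit, so that the connecting path avoids all other classes. Adjacent elements never need to be in transit simultaneously. Hence, two positions can share one extra coordinate, one using its positive values and the other its negative values.

Each class thereby becomes a collapsible polyhedron. A theorem of Cohen [5] allows us to shrink all these polyhedra to points without changing the ambient space. The resulting map is piecewise linear, which has the following consequence.

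**Theorem 16.** *Let $D$ be $\delta$ or $\delta^\sim$. There exist a map $f:\mathcal T_n\to\mathbb R^m$ and constants $c,C>0$ with*
$$
c\,D(x,y)\le\|f(x)-f(y)\|\le C\,D(x,y)\qquad\text{for all }x,y\in\mathcal T_n
$$
*if and only if $m\ge nd+\lfloor (n-1)/2\rfloor$.*

## 3 Peculiarities of the Quotient Space

### 3.1 The Effect of Expansions on the Number of Features

Almost every $x\in\mathcal T_n$ is irreducible, and then it is the only member of its class in $\mathcal T_n$. Nevertheless, the remaining identifications increase the number of features.

**Example 2.** Let $n=3$ and $d=1$. Suppose that $f:\mathbb R^3\to\mathbb R^3$ is continuous and complete. Then $f$ is injective on a small open ball $U$ around $(0,0,1)$. By invariance of domain, $f(U)$ is a neighborhood of $f(0,0,1)=f(0,1,1)$. It therefore contains $f(0,1-\varepsilon,1)$ for small $\varepsilon>0$. But $(0,1-\varepsilon,1)$ is not equivalent to any member of $U$, a contradiction.

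Four features suffice. Put $\mu=(x_2-x_1)^2(x_3-x_2)^2$ and $f(x)=(x_1,x_3,\mu,\mu x_2)$. If $\mu>0$, then $f(x)$ determines $x$. If $\mu=0$, then $x\sim(x_1,x_3)$. ∎

This branching occurs at each of the $n-2$ interior positions of a time series. Theorem 15 shows that the resulting obstructions accumulate, but only at the rate of one dimension per two positions.

### 3.2 The Effect on Feature-Based Methods

Consider a continuous warping-invariant encoder for real-valued time series of length $100$. If it has at most $148$ outputs, Theorem 7 gives two time series with values in $[-1,1]$, at distance at least $1/36$, that have the same code. No classifier applied to the code can separate them. With $149$ outputs, an encoder can distinguish all classes. These are worst-case statements, and a particular dataset may require far fewer features.

## 4 Embeddings of the Quotient Space

Section 4.1 collects elementary facts and gives the explicit features. Section 4.2 proves the lower bound. Sections 4.3–4.5 prove the upper bound, and Section 4.6 combines the two.

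**Notation.** We put $h=\lfloor (n-1)/2\rfloor$ and $t^+=\max\{t,0\}$, and abbreviate *piecewise linear* by PL. Polyhedra, derived subdivisions, and collapses are understood as in [15]. A polyhedron is *collapsible* if it collapses to a point.

### 4.1 Increments and Explicit Features

The *increments* of $x$ are $u_i=x_{i+1}-x_i$. Expansions insert zero increments. Hence, $x\sim y$ if and only if $x_1=y_1$ and both time series have the same sequence of non-zero increments. In particular, the *variation* $V(x)=\sum_i\|u_i\|_1$ is warping-invariant.

We also use the discrete Fréchet distance [8],
$$
\rho(x,y)=\min_p\max_{(i,j)\in p}\|x_i-y_j\|.
$$

**Lemma 3.** *For all time series $x,y$, we have $\rho(x,y)=\rho(x^*,y^*)$, and this number vanishes exactly when $x\sim y$. For $x,y\in\mathcal T_n$, we have*
$$
\rho(x,y)\le\delta^\sim(x,y)\le\delta(x,y)\le\sqrt{2n-1}\,\rho(x,y).
$$

*Proof.* A warping path defines two expansions of equal length. Conversely, two expansions of equal length define a warping path once repeated index pairs are removed. Thus, both $\delta$ and $\rho$ are minima over pairs of expansions of equal length. In particular, $\rho(x,y)=0$ if and only if $x$ and $y$ have a common expansion, that is, $x\sim y$.

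Expansions of $x$ are expansions of $x^*$, so condensation increases neither distance. Now take expansions of $x^*$ and $y^*$ of equal length and replicate each of their elements $\max\{|x|,|y|\}$ times. This gives expansions of $x$ and $y$ with the same maximal deviation. Hence, $\rho(x,y)=\rho(x^*,y^*)\le\delta(x^*,y^*)$.

The last inequality holds because a warping path has at most $2n-1$ points. ∎

The following features are linear combinations of the iterated sums of [6].

**Proposition 4.** *Put $r_i=\|u_i\|^2$. For $j\in[n-1]$, define*
$$
A_j=\sum_{i_1<\dots<i_j}r_{i_1}\cdots r_{i_j},\qquad
B_j=\sum_{i_1<\dots<i_j}r_{i_1}\cdots r_{i_j}\,u_{i_j}.
$$
*Then $x\mapsto(x_1,A_1,B_1,\dots,A_{n-1},B_{n-1})$ is a complete polynomial map with $nd+n-1$ features. It can be evaluated with $O(n^2d)$ arithmetic operations.*

*Proof.* Zero increments contribute nothing, so the map is warping-invariant. Put $A_0=1$. Appending an increment $w$ changes the sums to
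$$
A_j'=A_j+\|w\|^2A_{j-1},\qquad B_j'=B_j+\|w\|^2A_{j-1}\,w. \tag{1}
$$
This gives the operation count.

The number $k$ of non-zero increments is the largest $j\ge0$ with $A_j>0$. If $k\ge1$, the last non-zero increment is $w=B_k/A_k$. Knowing $w$, we can invert (1) successively for $j=1,2,\dots$ and obtain the sums with $w$ removed. By induction, the features determine all non-zero increments in order. ∎

### 4.2 Antipodal Time Series

Fix a unit vector $e\in\mathbb R^d$. For $p=(t,w,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$, put $\|p\|_{\max}=\max\{\|t\|,\|w\|,|b|\}$. Let $\gamma(p)$ be the time series of length three with first element $t$ and increments
$$
(\|w\|+b)^+\,w\qquad\text{and}\qquad(b-\|w\|)^+\,e.
$$
The map $\gamma$ is continuous. If $\|p\|_{\max}\le1$, all elements of $\gamma(p)$ have norm at most $4$.

**Lemma 5.** *The map $\gamma$ has the following properties.*

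1. *The sum $|\gamma(p)^*|+|\gamma(-p)^*|$ is at most $4$. It is at most $3$ if $w=0$, and equals $2$ if $w=0$ and $b=0$.*
2. *If $\|p\|_{\max}=1$, then $\rho(\gamma(p),\gamma(-p))\ge1/4$.*

*Proof.* Both assertions are symmetric in $p$ and $-p$, so assume $b\ge0$. The increments of $\gamma(-p)$ are then $-(\|w\|-b)^+w$ and $0$.

If $b<\|w\|$, each of the two time series has exactly one non-zero increment. If $b\ge\|w\|$, then $\gamma(-p)$ is constant. In this case, $\gamma(p)$ has at most two non-zero increments, at most one if $w=0$, and none if also $b=0$. This proves the first assertion.

Now suppose that $\|p\|_{\max}=1$ and $\rho(\gamma(p),\gamma(-p))<1/4$. Comparing the first elements gives $\|2t\|<1/4$. Hence, $\max\{\|w\|,b\}=1$, and there are two cases.

*Case $b<\|w\|=1$.* The last elements differ by $2t+2w$, whose norm exceeds $1$. This is a contradiction.

*Case $\|w\|\le b=1$.* All elements of $\gamma(p)$ are at distance less than $1/4$ from $-t$. Thus, both increments have norm less than $1/2$. But their norms sum to $(\|w\|+1)\|w\|+1-\|w\|\ge1$, again a contradiction. ∎

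Concatenating such blocks gives the required sphere.

**Lemma 6.** *There are $N\ge n$ and a continuous map $z:S^{nd+h}\to\mathcal T_N$ such that, for every $\sigma\in S^{nd+h}$,*

1. *all elements of $z(\sigma)$ have norm at most one,*
2. *$|z(\sigma)^*|+|z(-\sigma)^*|\le2n+1$,*
3. *$\rho(z(\sigma),z(-\sigma))\ge1/36$.*

*Proof.* Put $J=n-h$. Thus, $J=h+1$ for odd $n$ and $J=h+2$ for even $n$. Consider tuples $\sigma=(p_1,\dots,p_J)$ in which

- $p_1,\dots,p_h$ are unrestricted,
- $p_{h+1}$ has $w=0$,
- $p_{h+2}$, if present, has $w=0$ and $b=0$.

They form a vector space of dimension
$$
h(2d+1)+(d+1)+(n-2h-1)d=nd+h+1.
$$
Radial projection identifies the set $\{\sigma:\max_j\|p_j\|_{\max}=1\}$ with $S^{nd+h}$ and preserves antipodes.

Translate the elements of $\gamma(p_j)$ by $(-1)^j5e$ and concatenate the resulting $J$ blocks. Call this time series $\tilde z(\sigma)$. It has length $N=3J\ge n$, and its elements have norm at most $9$. Put $z=\tilde z/9$. The first assertion follows. By Lemma 5, the sum in the second assertion is at most
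$$
4h+3+2(n-2h-1)=2n+1.
$$

For the third assertion, suppose that a warping path for $\tilde z(\sigma)$ and $\tilde z(-\sigma)$ matches only elements at distance less than $1/4$. Let $j$ and $j'$ be the two block numbers at a point of the path. Elements in blocks of different parity are at distance at least $2$, so $j-j'$ is always even. This difference starts at zero and changes by at most one per step. Hence, $j=j'$ throughout.

The path therefore restricts to a warping path for each pair of corresponding blocks. For a block with $\|p_j\|_{\max}=1$, this contradicts Lemma 5. Division by $9$ completes the proof. ∎

The next proof uses the distance to a closed set as an additional coordinate. We take this device from the constraint method of Blagojević, Frick, and Ziegler [3].

**Theorem 7.** *Let $f:\mathcal T_n\to\mathbb R^m$ be continuous and warping-invariant, with $m<nd+h$. Then there are $x,y\in\mathcal T_n$ with elements of norm at most one such that $f(x)=f(y)$ and $\delta^\sim(x,y)\ge1/36$.*

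*Proof.* Take $z$ and $N$ from Lemma 6, and let $Z=\{v\in\mathcal T_N:|v^*|\le n\}$. By deleting replicates one at a time, we see that every $v\in Z$ is an expansion of some $x\in\mathcal T_n$. Put $\bar f(v)=f(x)$. This is well-defined by warping-invariance.

Each warping function $[N]\to[n]$ defines an injective linear map $\mathcal T_n\to\mathcal T_N$. The set $Z$ is the union of the finitely many images of these maps, and $\bar f$ is continuous on each image. Hence, $Z$ is closed and $\bar f$ is continuous.

The set $A=z^{-1}(Z)$ is closed. By Lemma 6, it contains at least one point of every antipodal pair. Tietze's theorem extends $\bar f\circ z$ from $A$ to a continuous map $F:S^{nd+h}\to\mathbb R^m$. Since $m+1\le nd+h$, the Borsuk–Ulam theorem gives a point $\sigma$ with
$$
F(\sigma)=F(-\sigma)\qquad\text{and}\qquad\operatorname{dist}(\sigma,A)=\operatorname{dist}(-\sigma,A).
$$
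One of these distances is zero, so both $\sigma$ and $-\sigma$ lie in $A$.

Choose $x,y\in\mathcal T_n$ that have $z(\sigma)$ and $z(-\sigma)$, respectively, as expansions. Their elements have norm at most one, and $f(x)=f(y)$. Lemmas 3 and 6 give
$$
\delta^\sim(x,y)\ge\rho(x,y)=\rho(z(\sigma),z(-\sigma))\ge1/36. \qquad ∎
$$

### 4.3 The Warping Complex

We now connect the warping functions $[n]\to[\ell]$, where $1\le\ell\le n$. The *warping complex* $W(n,\ell)$ consists of all $a\in\mathbb R^n$ such that

1. $a_1=1$ and $a_n=\ell$,
2. $0\le a_{i+1}-a_i\le1$ for all $i\in[n-1]$,
3. of any two consecutive coordinates, at least one is an integer.

Its integer points are the warping functions. If $a_i$ is not an integer, the conditions force
$$
a_{i-1}=\lfloor a_i\rfloor\qquad\text{and}\qquad a_{i+1}=\lceil a_i\rceil. \tag{2}
$$
It follows that $W(n,\ell)$ is a finite union of closed cubes of the integer grid.

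In other terms, this is the complex of monotone lattice paths under independent corner flips. Such complexes are familiar from reconfiguration problems [2]. We prove the property we need directly.

**Proposition 8.** *The warping complex $W(n,\ell)$ is collapsible.*

*Proof.* For a warping function $\phi:[n]\to[\ell]$, consider the subcomplex
$$
W_\phi=\{a\in W(n,\ell):a_i\le\phi(i)\text{ for all }i\}.
$$
For $\phi_{\max}(i)=\min\{i,\ell\}$, this is the whole complex. For $\phi_{\min}(i)=\max\{1,\ell-n+i\}$, it is a single point.

If $\phi\ne\phi_{\min}$, some increasing step of $\phi$ is immediately followed by a constant step. Thus, there are $i$ and $j$ with $\phi(i-1)=j-1$ and $\phi(i)=\phi(i+1)=j$. Lowering $\phi(i)$ to $j-1$ gives a warping function $\phi'$.

Let $a\in W_\phi\setminus W_{\phi'}$, so that $j-1<a_i\le j$. We claim that
$$
a_{i-1}=j-1\qquad\text{and}\qquad a_{i+1}=j. \tag{3}
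$$
For $a_i<j$, this follows from (2). For $a_i=j$, it follows from the second defining condition and $a\le\phi$.

Among the points of $W_\phi$ satisfying (3), the coordinate $a_i$ ranges over $[j-1,j]$ independently of the other coordinates. These points therefore form a prism $B\times[j-1,j]$ over a compact polyhedron $B$. The complex $W_\phi$ is the union of this prism and $W_{\phi'}$, and their intersection is $B\times\{j-1\}$. A prism collapses onto its base, so $W_\phi$ collapses onto $W_{\phi'}$.

Each such step decreases $\sum_i\phi(i)$. Starting from $\phi_{\max}$, we therefore reach $\phi_{\min}$. ∎

### 4.4 Marked Time Series

This section places one warping complex for each class into $\mathcal T_n\times\mathbb R^h$, so that the complexes of different classes are disjoint.

For $a,b\in\mathbb R^d$, let $\langle a,b\rangle$ be the polygonal arc from $a$ to $b$ that changes the coordinates one at a time, in the order $1,\dots,d$. For $d=1$ it is an interval, and for $a=b$ it is a point. Every $v\in\langle a,b\rangle$ satisfies
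$$
\|v-a\|_1+\|b-v\|_1=\|b-a\|_1. \tag{4}
$$
The triples $(a,v,b)$ with $v\in\langle a,b\rangle$ form a finite union of closed polyhedral cones.

Call $M\subseteq\{2,\dots,n-1\}$ *sparse* if it contains no two consecutive integers. For sparse $M$, $x\in\mathcal T_n$, and $i\in[n]$, put
$$
\mu_i=\begin{cases}\min\{\|x_i-x_{i-1}\|_1,\ \|x_{i+1}-x_i\|_1\}& i\in M,\\ 0& i\notin M.\end{cases}
$$
Let $Y_M$ be the set of pairs $(x,s)\in\mathcal T_n\times\mathbb R^h$ such that
$$
x_i\in\langle x_{i-1},x_{i+1}\rangle\quad(i\in M),\qquad s_j=\mu_{2j}-\mu_{2j+1}\quad(j\in[h]).
$$
This set is also a finite union of closed polyhedral cones. The members of $Y=\bigcup_MY_M$ are called *marked time series*. Note that $Y_\emptyset=\mathcal T_n\times\{0\}$.

By sparsity, at most one of $\mu_{2j}$ and $\mu_{2j+1}$ is positive. Hence,
$$
\mu_{2j}=s_j^+\qquad\text{and}\qquad\mu_{2j+1}=(-s_j)^+.
$$
The pairs $\{2j,2j+1\}$ cover all interior positions. Thus, $s$ determines every $\mu_i$, independently of $M$. We call position $i$ *marked* if $\mu_i>0$. Let $r(x,s)$ be the time series obtained from $x$ by deleting the elements at marked positions.

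**Lemma 9.** *Let $R_M:\mathcal T_n\to\mathcal T_n$ be the linear map that replaces $x_i$ by $x_{i-1}$ for all $i\in M$. If $(x,s)\in Y_M$, then $r(x,s)\sim R_Mx$. Both time series have the same first element and the same variation as $x$.*

*Proof.* Let $x'$ be obtained from $x$ by deleting all positions in $M$. Then $R_Mx$ is an expansion of $x'$. If $i\in M$ is unmarked, then $x_i$ equals one of its neighbors, and neither neighbor has its position in $M$. Hence, $r(x,s)$ is also an expansion of $x'$. Finally, $x'_1=x_1$, and $V(x')=V(x)$ by (4). ∎

**Proposition 10.** *Let $z$ be irreducible of length $\ell\le n$. Then*
$$
Y(z)=\{(x,s)\in Y:r(x,s)^*=z\}
$$
*is PL homeomorphic to $W(n,\ell)$. In particular, it is collapsible.*

*Proof.* Let $c:[1,\ell]\to\mathbb R^d$ be the curve with $c(j)=z_j$ that traverses $\langle z_j,z_{j+1}\rangle$ at constant speed during $[j,j+1]$. Since $z$ is irreducible, $c$ is injective on each of these intervals.

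Given $a\in W(n,\ell)$, put $x_i=c(a_i)$ and $M=\{i:a_i\notin\mathbb Z\}$. The set $M$ is sparse. By (2), there is a unique $s$ with $(x,s)\in Y_M$. We have $\mu_i=0$ if $a_i$ is an integer, and
$$
\mu_i=\|z_{j+1}-z_j\|_1\cdot\min\{a_i-j,\ j+1-a_i\}\qquad\text{if }j\le a_i\le j+1.
$$
Hence, $a\mapsto(x,s)$ is a PL map, and the marked positions are exactly those in $M$. The integer coordinates of $a$ run monotonically through all of $[\ell]$. Therefore, $r(x,s)$ is an expansion of $z$, and $(x,s)\in Y(z)$.

Conversely, let $(x,s)\in Y(z)$. We show that it has exactly one preimage $a$. At an unmarked position $i$, the coordinate $a_i$ must be the number of the maximal constant run of $r(x,s)$ that contains this position.

At a marked position $i$, the element $x_i$ is an interior point of the arc $\langle x_{i-1},x_{i+1}\rangle$. Its neighbors are therefore distinct, and they are unmarked. They belong to consecutive runs, say $j$ and $j+1$. There is exactly one $a_i\in(j,j+1)$ with $c(a_i)=x_i$.

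The resulting vector $a$ lies in $W(n,\ell)$ and is mapped to $(x,s)$. An injective PL map on a compact polyhedron is a PL homeomorphism onto its image. Collapsibility follows from Proposition 8. ∎

### 4.5 Shrinking the Warping Complexes

We use the following theorem from PL topology. It has no restriction on the dimension. See also Akin [1] for a generalization.

**Theorem 11 (Cohen [5]).** *Let $K$ be a closed combinatorial manifold, and let $G:K\to L$ be a simplicial map onto a simplicial complex. If $G^{-1}(y)$ is collapsible for every point $y$ of $L$, then $K$ and $L$ are PL homeomorphic.*

The next lemma is a known consequence of Cohen's theorem; compare Melikhov [14]. We include the deduction.

**Lemma 12.** *Let $P$ be a compact subpolyhedron of a PL sphere $S$. Let $g:P\to Q$ be a PL map onto a polyhedron such that every point has a collapsible preimage. Then $Q$ has a PL embedding into $S$.*

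*Proof.* Triangulate $S$ and $Q$ so that $P$ is a subcomplex and $g$ is simplicial. By starring the simplices not contained in $P$ in order of decreasing dimension, we may assume that $P$ is full. This means that every simplex of $S$ meets $P$ in a single, possibly empty, face.

Choose an interior point $\hat\sigma$ in every simplex $\sigma$ of $S$. For $\sigma\subseteq P$, choose it so that $g(\hat\sigma)$ is the barycenter of $g(\sigma)$. These points define a derived subdivision $K$ of $S$. On $P$, the map $g$ is simplicial from this subdivision onto the barycentric subdivision of $Q$.

Define a map $G$ on the vertices of $K$ as follows. It agrees with $g$ on vertices in $P$, and it keeps all other vertices as distinct new vertices. Let $L$ be the abstract simplicial complex formed by the images of the simplices of $K$. Then $G:K\to L$ is a simplicial surjection, and $Q$ is a subpolyhedron of $L$.

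Let $y$ be a point of $L$, and let $t$ be the sum of its barycentric coordinates at the new vertices. If $t=0$, then $G^{-1}(y)=g^{-1}(y)$, which is collapsible. If $t=1$, then $G^{-1}(y)$ is a point.

If $0<t<1$, write $y=(1-t)y_0+ty_1$. Here $y_0\in Q$, and $y_1$ is an interior point of a simplex $\hat\sigma_0\cdots\hat\sigma_k$, where $\sigma_0\subset\dots\subset\sigma_k$ are not contained in $P$. Simplices of $K$ correspond to chains of simplices of $S$, and in every chain the members contained in $P$ come first. Consequently,
$$
G^{-1}(y)=\{(1-t)v+ty_1:\ v\in\sigma_0\cap P,\ g(v)=y_0\}.
$$
By fullness, $\sigma_0\cap P$ is a simplex, and $g$ is affine on it. Thus, $G^{-1}(y)$ is a non-empty convex polytope in $\sigma_k$, and hence collapsible.

By Theorem 11, $L$ is PL homeomorphic to $S$. Restricting such a homeomorphism to $Q$ proves the assertion. ∎

To apply Lemma 12, we normalize offset and scale. For $n\ge2$, put
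$$
\Sigma=\{x\in\mathcal T_n:x_1=0,\ V(x)=1\}.
$$
Sequences of increments modulo deletion of zeros form a reduced product in the sense of James [12]. The following lemma gives the normalized part a PL structure.

**Lemma 13.** *There are a compact polyhedron $Q$ and a PL surjection $q:\Sigma\to Q$ such that $q(x)=q(y)$ if and only if $x\sim y$.*

*Proof.* In increment coordinates, $\Sigma$ is the boundary of the cross-polytope in $(\mathbb R^d)^{n-1}$. Its faces are simplices. They correspond to non-zero sign patterns, each consisting of $n-1$ blocks from $\{-,0,+\}^d$. Order the vertices of each face first by block and then by coordinate.

Two points of $\Sigma$ are equivalent exactly when their sign patterns agree after deletion of zero blocks and their ordered lists of positive barycentric coordinates coincide. Thus, $Q=\Sigma/{\sim}$ arises by identifying faces through order-preserving affine isomorphisms, compatibly with passing to subfaces.

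Hence, $Q$ is a finite $\Delta$-complex. Its second barycentric subdivision is a simplicial complex [9, Section 2.1]. The quotient map is simplicial with respect to the second barycentric subdivisions of $\Sigma$ and $Q$. ∎

**Theorem 14.** *There is a continuous complete map $f:\mathcal T_n\to\mathbb R^{nd+h}$ that is linear on each of finitely many closed polyhedral cones covering $\mathcal T_n$.*

*Proof.* For $n\le2$, take the identity. Let $n\ge3$, and consider the normed space
$$
E=\{(x,s)\in\mathcal T_n\times\mathbb R^h:x_1=0\},\qquad\|(x,s)\|_E=\max\{V(x),\|s\|_\infty\}.
$$
It has dimension $(n-1)d+h$. Its unit sphere $S$ is the boundary of a convex polytope and hence a PL sphere. Every marked time series satisfies $\|s\|_\infty\le V(x)$. Therefore,
$$
P=\{(x,s)\in Y:x\in\Sigma\}
$$
is a compact subpolyhedron of $S$.

Define $g:P\to Q$ by $g(x,s)=q(R_Mx)$ on $P\cap Y_M$. By Lemma 9, we have $R_Mx\in\Sigma$, and the definitions agree on overlaps. The map $g$ is PL on each of these finitely many compact polyhedra, so it is PL. It is surjective because $g(x,0)=q(x)$.

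By Lemma 9, the preimage of $q(x)$ under $g$ is $Y(x^*)$. This set is collapsible by Proposition 10. Lemma 12 now gives a PL embedding $\iota:Q\to S$.

For non-constant $x$, let $\bar x\in\Sigma$ have the elements $\bar x_i=(x_i-x_1)/V(x)$. Define $f:\mathcal T_n\to\mathbb R^d\times E\cong\mathbb R^{nd+h}$ by
$$
f(x)=\begin{cases}\big(x_1,\ V(x)\,\iota(q(\bar x))\big)& V(x)>0,\\ (x_1,0)& V(x)=0.\end{cases}
$$
The second component has norm $V(x)$ in $E$. Thus, $f(x)=f(y)$ holds exactly when $x$ and $y$ have the same first element and the same variation, and $\bar x\sim\bar y$ if this variation is positive. This is equivalent to $x\sim y$.

Finally, $\iota\circ q$ is affine on the simplices of a triangulation of $\Sigma$. Its positively homogeneous extension is continuous and is linear on the cone over each simplex. Taking products of these cones with the space $\mathbb R^d$ of first elements proves the remaining assertion. ∎

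### 4.6 The Embedding Dimension

**Theorem 15.** *For all $n,d\ge1$, we have $m(n,d)=nd+\lfloor (n-1)/2\rfloor$.*

*Proof.* Theorem 7 gives the lower bound, and Theorem 14 gives the upper bound. ∎

**Theorem 16.** *Let $D$ be $\delta$ or $\delta^\sim$. There exist a map $f:\mathcal T_n\to\mathbb R^m$ and constants $c,C>0$ with*
$$
c\,D(x,y)\le\|f(x)-f(y)\|\le C\,D(x,y)\qquad\text{for all }x,y\in\mathcal T_n
$$
*if and only if $m\ge nd+\lfloor (n-1)/2\rfloor$.*

*Proof.* A map satisfying these inequalities is complete. It is also continuous, because Lemma 3 and the diagonal warping path give $D(x,y)\le\|x-y\|$. Necessity therefore follows from Theorem 15.

For sufficiency, take $f$ from Theorem 14, appending zero coordinates if necessary. Let $\rho_1$ be defined like $\rho$, but with the $\ell_1$-norm on $\mathbb R^d$. Consider the two non-negative functions
$$
(x,y)\mapsto\|f(x)-f(y)\|_1\qquad\text{and}\qquad(x,y)\mapsto\rho_1(x,y).
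$$
They have the same zeros. Moreover, $\mathcal T_n\times\mathcal T_n$ is covered by finitely many closed polyhedral cones on which both are linear.

Choose finitely many generators for each cone. At each generator, the two functions are both zero or both positive. Hence, each function is bounded by a constant multiple of the other on the finite set of all generators. By linearity, the same bounds hold on all cones. Equivalence of norms and Lemma 3 complete the proof. ∎

## 5 Conclusion

Continuous coordinates for time series of length $n$ modulo warping require exactly $\lfloor (n-1)/2\rfloor$ dimensions beyond the $nd$ dimensions of the data. The same threshold governs Euclidean embeddings of the dtw-distance and its semi-metric with finite distortion.

Our proof gives no useful bound on the distortion or the evaluation cost of the optimal map. It remains open whether the optimal dimension can be attained by features computable in polynomial time, or by polynomial features. For both kinds of features, Proposition 4 shows that an overhead of $n-1$ suffices.
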